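\documentclass[final,leqno]{siamltex}
\usepackage{amssymb,mathtools,booktabs}

\def\RB{{\mathbb R}}
\def\CB{{\mathbb C}}
\def\HB{{\mathbb H}}
\def\BM{{\mathcal B}}
\def\FM{{\mathcal F}}
\def\am{{\mathfrak a}}
\def\gm{{\mathfrak g}}
\def\ii{{\bf i}}
\def\jj{{\bf j}}
\def\kk{{\bf k}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\spn{\operatorname{span}}
\def\conv{\operatorname{conv}}
\def\tr{\operatorname{tr}}
\def\re{\operatorname{Re}}

\title{Cost-Independent Normal Forms in Group Orbit Optimization over Compact Connected Orthogonal Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular value decomposition minimizes every concave function of the squared entries, summed entrywise, over the orbit of a matrix. We study how far this property extends among compact connected groups of real orthogonal transformations. If redundant isometric coordinates are allowed, it can be achieved exactly for the polar groups. For coordinates in an orthonormal basis we give a necessary and sufficient condition, which is much more restrictive. An irreducible group must then be polar of rank at most two, or have the orbits of one of six listed types. We construct suitable bases in rank at most two and for four of the types, one of which comes from $E_6$. For the other two types we construct bases from Kerdock codes in infinitely many sizes, and leave some sizes undecided. In particular, the Takagi factorization of complex symmetric $n\times n$ matrices has such a basis when $n=2\cdot4^k$, and has none when $n\ge3$ is not a multiple of four.
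\end{abstract}

\section{Introduction}

Data are often recorded in an arbitrary frame of reference, and a matrix decomposition is the usual way to remove this arbitrariness. Zhou, Zhang and Feng \cite{ZZF} proposed to derive such decompositions from \emph{group orbit optimization} (GOO). Given a data vector $x$ and a matrix group $G$, one solves
\begin{equation}\label{eq:goo}
\inf_{g\in G}\phi(gx),\qquad \phi(y)=\sum_i f(y_i).
\end{equation}
Their leading example is the singular value decomposition (SVD). On the orbit $\{UMV^\top\}$ of a matrix $M$, with $U$ and $V$ orthogonal, the diagonal matrix of singular values is optimal whenever $f$ is even and $f(\sqrt t)$ is strictly concave \cite[\S4.2.1]{ZZF}. The normal form therefore does not depend on the cost, and minimizing the $\ell_1$-norm finds a sparsest point of the orbit. They ask whether the formulation extends to other groups \cite[\S4.2.3]{ZZF}, and they caution that for tensors the choice of cost may matter \cite[\S5.3]{ZZF}.

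In this paper we find the limits of this cost independence for compact connected groups acting on a real Euclidean space. We call a coordinate system \emph{universal} for $G$ if every orbit has one point that solves (\ref{eq:goo}) for all these costs. Our results are as follows.
\begin{enumerate}
\item[(1)] A universal, possibly redundant, isometric coordinate system exists if and only if $G$ is polar, that is, some subspace meets all orbits orthogonally (Theorem~\ref{thm:polar}).
\item[(2)] We characterize the universal orthonormal bases (Theorem~\ref{thm:structure}). In particular, none exists if the Weyl group has a factor of type $\mathsf F_4$, $\mathsf E_6$, $\mathsf E_7$, $\mathsf E_8$, or $\mathsf A_r$ with $r\ge4$.
\item[(3)] We decide which irreducible groups have a universal orthonormal basis, except for certain sizes in two families (Theorem~\ref{thm:list}).
\end{enumerate}

The answer can depend on the size of the matrices in an unexpected way. The eigendecomposition of real symmetric $n\times n$ matrices has a universal orthonormal basis exactly when $n\le4$. The Takagi factorization of complex symmetric matrices has one for $n=8,32,128,\ldots$, and $n=8$ is the only such size in the range $3\le n\le15$.

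The main difficulty is that the definition prescribes no pattern for the normal form. Different orbits may be optimal on different sets of coordinates, and this does happen in rank two. We control it by a rigidity lemma for finite families of orthonormal bases (Lemma~\ref{lem:rigid}).

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:prelim} collects known facts. Section~\ref{sec:main} states the three theorems and proves the first two. Section~\ref{sec:examples} contains the constructions and proves the third. Section~\ref{sec:tensor} gives a consequence for tensors. We discuss earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Notation}\label{sec:notation}

\subsection{Coordinate notation}

Let $V$ be a finite-dimensional real Euclidean space. A \emph{coordinate system} is a family $\BM=(b_1,\ldots,b_N)$ in $V$ such that the coordinates $x_i=\ip{x}{b_i}$ satisfy $\sum_i x_i^2=\|x\|^2$ for all $x$. It is an orthonormal basis when $N=\dim V$. The $n^2$ entries of a symmetric matrix form a redundant coordinate system. We write $\tau_k(x)$ for the sum of the $k$ largest numbers among $x_1^2,\ldots,x_N^2$.

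Spaces of matrices over $\CB$ or the quaternions $\HB$ are regarded as real spaces with inner product $\re\tr(X^*Y)$. Thus all coordinates in this paper are real. The imaginary units are $\ii,\jj,\kk$, and the matrix units are $E_{jk}$.

\subsection{Group notation}

Throughout, $G$ is a compact connected group of orthogonal transformations of $V$, with Lie algebra $\gm$. Two vectors are \emph{conjugate} if they lie in the same orbit. Two groups are \emph{orbit equivalent} if a linear isometry carries the orbits of one onto those of the other.

The group of all signed permutations of $r$ orthonormal vectors is $\mathsf B_r$. Its subgroup with an even number of sign changes is $\mathsf D_r$. A \emph{root} of a reflection is a nonzero vector that it negates.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cost functions and majorization}

We use the costs that induce the SVD in \cite{ZZF}.

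\begin{definition}[universal coordinates]
A \emph{cost} is a function $\phi(x)=\sum_i f(x_i)$, where $f$ is even, $f(0)\ge0$, and $f(\sqrt t)$ is strictly concave on $[0,\infty)$. A point is \emph{universal} if it minimizes every cost on its orbit. A coordinate system is \emph{universal} for $G$ if every orbit contains a universal point.
\end{definition}

The next lemma is standard majorization theory \cite{MOA}.

\begin{lemma}\label{lem:major}
A point $x$ is universal if and only if $\tau_k(x)\ge\tau_k(gx)$ for all $k$ and all $g\in G$.
\end{lemma}
\begin{proof}
The inequalities say that $(x_i^2)$ majorizes $((gx)_i^2)$, so sufficiency is the Hardy--Littlewood--P\'olya inequality. For necessity take $f(\sqrt t)=\min(t,c)+\varepsilon\sqrt t$ with $c\ge0$ and let $\varepsilon\downarrow0$. It follows that $x$ maximizes $\sum_i(x_i^2-c)_+$ on its orbit. Now use $\tau_k(x)=\min_{c\ge0}\,[kc+\sum_i(x_i^2-c)_+]$.
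\end{proof}

In particular, a universal point has the fewest nonzero coordinates on its orbit, and the set of universal points is closed.

\subsection{Polar groups}

A \emph{section} is a subspace $\am\subseteq V$ that meets every orbit and satisfies $\gm y\perp\am$ for all $y\in\am$. The group is \emph{polar} if it has a section, and its \emph{rank} is then $\dim\am$. The \emph{Weyl group} $W$ consists of the maps of $\am$ induced by the elements of $G$ that preserve $\am$. For the SVD, the diagonal matrices form a section.

We use the following facts about a compact connected polar group \cite{Dadok,Helgason,PT}.
\begin{enumerate}
\item[(P1)] $G$ acts transitively on the sections, and the rank is the least codimension of an orbit. The group $W$ is finite and is generated by reflections. For $x,y\in\am$ we have $Gx\cap\am=Wx$ and $\max_{g\in G}\ip{gx}{y}=\max_{w\in W}\ip{wx}{y}$. Every $W$-invariant polynomial on $\am$ extends to a $G$-invariant polynomial on $V$.
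\item[(P2)] (Dadok's theorem.) After the fixed vectors are split off, $G$ is orbit equivalent to the isotropy action on $\mathfrak p$ for a Cartan decomposition $\mathfrak k\oplus\mathfrak p$ of a real semisimple Lie algebra. On each irreducible summand the inner product is a multiple of the Killing form. The sections are the maximal abelian subspaces, and $W$ is the Weyl group of the restricted roots. Conversely, these isotropy actions are polar.
\item[(P3)] Suppose that $\am=\bigoplus_j\am_j$ is an orthogonal decomposition and that every root of a reflection in $W$ lies in some $\am_j$. Then the sets $V_j=G\am_j$ are mutually orthogonal subspaces with sum $V$, and every orbit is the product of its projections to the $V_j$. Moreover $\am_j$ is a section of $V_j$, with Weyl group generated by the reflections whose roots lie in $\am_j$. A vector of $\am$ fixed by $W$ is fixed by $G$.
\end{enumerate}
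Fact (P3) follows from (P2) by splitting the Lie algebra into simple ideals.

\section{Groups with Universal Coordinates}\label{sec:main}

\subsection{Main results}

\begin{theorem}[redundant coordinates]\label{thm:polar}
A compact connected group $G\subseteq O(V)$ has a universal coordinate system if and only if it is polar. If $G$ is not polar, then in any coordinate system the orbit of almost every vector contains no universal point.
\end{theorem}

When $\BM$ is an orthonormal basis, a \emph{coordinate section} is a section spanned by a subset of $\BM$.

\begin{definition}[elementary basis]
An orthonormal basis $\BM$ is \emph{elementary} for $G$ if $G$ is polar and one of the following holds.
\begin{enumerate}
\item[\emph{(E1)}] The rank is at most two, and every vector of $\BM$ is conjugate, up to sign, to a vector of $\BM$ that lies in a coordinate section.
\item[\emph{(E2)}] The rank is $r\ge3$. After reordering, $b_1,\ldots,b_r$ span a section, the Weyl group acts on these vectors as $\mathsf B_r$ or $\mathsf D_r$, and every vector of $\BM$ is conjugate to $b_1$.
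\end{enumerate}
\end{definition}

\begin{theorem}[orthonormal coordinates]\label{thm:structure}
An orthonormal basis $\BM$ is universal for a compact connected group $G\subseteq O(V)$ if and only if it can be partitioned into sets $\BM_j$ with the following properties. The subspaces $V_j=\spn\BM_j$ are invariant, every orbit is the product of its projections to the $V_j$, and each $\BM_j$ is elementary for the action of $G$ on $V_j$.
\end{theorem}

\begin{table}[!ht]\centering\small
\caption{The irreducible candidates of rank at least three}\label{tab:list}
\begin{tabular}{c p{3.9cm} p{6.2cm}}
\toprule
Row & Group & Space and decomposition\\
\midrule
1 & $SO(m)\times SO(n)$, $U(m)\times U(n)$, $Sp(m)\times Sp(n)$ & $m\times n$ matrices over $\RB,\CB,\HB$ (SVD)\\
2 & $SO(n)$, $U(n)$ & skew-symmetric matrices over $\RB,\CB$, with $X\mapsto UXU^\top$ (Youla)\\
3 & $Sp(4)$ & traceless Hermitian $4\times4$ matrices over $\HB$, with $X\mapsto UXU^*$\\
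4 & $U(1)\cdot E_6$ & $\CB^{27}$\\
5 & $U(n)$, $n\ge3$ & symmetric matrices over $\CB$, with $X\mapsto UXU^\top$ (Takagi)\\
6 & $Sp(n)$, $n\ge3$ & skew-Hermitian matrices over $\HB$, with $X\mapsto UXU^*$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[irreducible groups]\label{thm:list}
Let $G\subseteq O(V)$ be compact, connected and irreducible.
\begin{enumerate}
\item[\emph{(i)}] If $G$ has a universal orthonormal basis, then it is polar of rank at most two, or is orbit equivalent to a group in Table~\ref{tab:list}.
\item[\emph{(ii)}] If $G$ is polar of rank at most two, or belongs to rows 1--4, then it has such a basis.
\item[\emph{(iii)}] For each $k\ge1$, such a basis exists in row 5 when $n=2\cdot4^k$, and in row 6 when $n=4^k$.
\item[\emph{(iv)}] If such a basis exists in row 5, then $4\mid n$ and $|n-2m^2|<\sqrt n$ for some integer $m$.
\end{enumerate}
\end{theorem}

\subsection{Universal points and sections}

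For $S\subseteq\{1,\ldots,N\}$ define the subspace
\[
\am_S=\{y\in V:\ y_i=0 \text{ for } i\notin S,\ \ (Ay)_i=0\text{ for } i\in S \text{ and } A\in\gm\}.
\]

\begin{lemma}\label{lem:section}
A universal point with support $S$ lies in $\am_S$. For every $S$, either $G\am_S$ has measure zero or $\am_S$ is a section. In the second case, if $\BM$ is an orthonormal basis, then $\am_S=\spn\{b_i:i\in S\}$.
\end{lemma}
\begin{proof}
Let $x$ be universal, and order the coordinates so that $|x_1|\ge|x_2|\ge\cdots$. By Lemma~\ref{lem:major},
\[
\sum_{i\le k}(gx)_i^2\le\tau_k(gx)\le\tau_k(x),
\]
with equality at the identity. Differentiating gives $\sum_{i\le k}x_i(Ax)_i=0$ for all $k$ and all $A\in\gm$. Hence $x_i(Ax)_i=0$ for each $i$, which is the first claim.

Computing inner products in coordinates shows that $\gm y\perp\am_S$ for every $y\in\am_S$. Suppose that $G\am_S$ has positive measure. By Sard's theorem the map $G\times\am_S\to V$ has a surjective differential somewhere, so $\gm y+\am_S=V$ for some $y\in\am_S$. Thus $\am_S=(\gm y)^\perp$. On any orbit, a maximizer of $\ip{\cdot}{y}$ lies in $(\gm y)^\perp$, so $\am_S$ is a section. For an orthonormal basis we also have $\am_S\subseteq\spn\{b_i:i\in S\}\subseteq(\gm y)^\perp$.
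\end{proof}

{\em Proof of Theorem~\ref{thm:polar}.}
If $G$ is not polar, then by Lemma~\ref{lem:section} the orbits that contain a universal point lie in finitely many null sets.

Suppose that $G$ is polar. Costs add when coordinate systems are concatenated, and any orthonormal basis is universal on the fixed vectors. By (P2) and (P3) it suffices to treat an irreducible $\mathfrak p$. The operators $\operatorname{ad}x$, $x\in\mathfrak p$, are symmetric for the Cartan inner product on $\mathfrak k\oplus\mathfrak p$, and the isotropy group acts on them by orthogonal conjugation. Choose an orthonormal basis of $\mathfrak k\oplus\mathfrak p$ in which all of $\operatorname{ad}\am$ is diagonal. Since $\tr(\operatorname{ad}x)^2$ is the Killing form, the matrix entries of $\operatorname{ad}x$, scaled by a constant, form a coordinate system. Each orbit contains a diagonal matrix, and that matrix is universal by the SVD inequality of \cite[\S4.2.1]{ZZF}.
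\endproof

\subsection{Finite families of orthonormal bases}

Let $\FM$ be a finite nonempty family of orthonormal bases of a Euclidean space $\am$ of dimension $r$. A basis is \emph{best} for $x\in\am$ if the coordinates of $x$ in it maximize all of $\tau_1,\ldots,\tau_r$ within $\FM$. We call $\FM$ \emph{dominating} if every $x$ has a best basis. The \emph{vector set} of $\FM$ is $L=\bigcup_{F\in\FM}(F\cup-F)$. Let $\pi_w$ denote the orthogonal projection onto $w^\perp$.

\begin{lemma}[restriction]\label{lem:restrict}
Let $\FM$ be dominating, $r\ge2$ and $w\in L$. The bases in $\FM$ that contain $w$ or $-w$ give, after deleting that vector, a dominating family in $w^\perp$ with vector set $L\cap w^\perp$. Moreover,
\begin{equation}\label{eq:support}
\max_{u\in L}\ip{x}{u}=\max_{u\in L\cap w^\perp}\ip{x}{u}\qquad\text{for all }x\in w^\perp .
\end{equation}
Equivalently, $\pi_w(L)\subseteq\conv(L\cap w^\perp)$.
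\end{lemma}
\begin{proof}
A generic $x\in w^\perp$ is orthogonal to no vector of $L$ except $\pm w$. A basis containing $\pm w$ gives $\tau_{r-1}=\|x\|^2$. So a best basis for $x$ has a zero coordinate, and it must contain $\pm w$. Since $\FM$ is finite, continuity shows that every $x\in w^\perp$ has a best basis containing $\pm w$.

The smaller family is therefore dominating. If $L'$ is its vector set, then $\max_{u\in L}\ip xu=\max_{u\in L'}\ip xu$ on $w^\perp$, that is, $\pi_w(L)\subseteq\conv L'$. The only unit vectors in $\conv L'$ are those of $L'$. Hence $L\cap w^\perp=L'$.
\end{proof}

\begin{lemma}[dimension three]\label{lem:three}
If $\FM$ is dominating and $r=3$, then $L\subseteq\{\pm z\}\cup z^\perp$ for some unit vector $z$.
\end{lemma}
\begin{proof}
We work on the unit sphere with the angular distance. A \emph{circle} will mean a great circle $w^\perp$ with $w\in L$. By Lemma~\ref{lem:restrict}, the points of $L$ on a circle form a nonempty set that is invariant under quarter turns of the circle. By (\ref{eq:support}), every point of a circle has a nearest point of $L$ on that circle.

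Suppose that two distinct circles $C,C'$ meet at $q\notin L$. Let $\rho\in(0,\pi/4]$ be the distance from $q$ to $L$. We claim:
\begin{equation}\label{eq:four}
\text{all four points of $C\cup C'$ at distance $\rho$ from $q$ belong to $L$.}
\end{equation}
There are points $p\in L\cap C$ and $p'\in L\cap C'$ at distance $\rho$ from $q$. Suppose that the other point of $C$ at that distance is not in $L$. Move $q$ along $C$, away from $p$, by a small amount $t$. Its distance to $L\cap C$ becomes $\rho+t$. Its distance to $p'\notin C$ is less than $\rho+t$ by the strict triangle inequality. This contradicts (\ref{eq:support}). The same argument applies to $C'$, which proves (\ref{eq:four}).

Let $\delta$ be the least distance between distinct points of $L$. If $\delta=\pi/2$, then $L$ is one basis with its negatives and we are done. Assume $\delta<\pi/2$, and put $c=\cos\delta$ and $s=\sin\delta$. If the circles in (\ref{eq:four}) meet at the angle $\theta\in(0,\pi/2]$, then the spherical law of cosines, applied to two of the four points, gives
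\begin{equation}\label{eq:cos}
1-c\le\sin^2\!\rho\,(1-\cos\theta).
\end{equation}

\emph{Step 1.} Take $u,u'\in L$ at distance $\delta$. Choose an orthonormal basis $u,v,z$ with $u'=cu+sv$. The circles $u^\perp$ and $u'^\perp$ meet at $z$ at the angle $\delta$. Since (\ref{eq:cos}) fails for $\theta=\delta$, we have $z\in L$. So $z^\perp$ is a circle, and quarter turns show that $v$ and $v'=-su+cv$ belong to $L$.

\emph{Step 2.} We show that $L\cap v^\perp=\{\pm u,\pm z\}$. Suppose not. Using quarter turns, and replacing $z$ by $-z$ if necessary, we find that $L$ contains
\[
p=\cos\beta\,z+\sin\beta\,u\quad\text{and}\quad \tilde p=-\sin\beta\,z+\cos\beta\,u,\qquad 0<\beta\le\pi/4 .
\]
The circles $\tilde p^\perp$ and $v'^\perp$ meet at an angle $\theta$ with $\cos\theta=s\cos\beta\ge s/\sqrt2$. They meet at the point $q=\cos\eta\,p+\sin\eta\,v$, where $0<\eta<\pi/2$ and $\tan\eta=\sin\beta\tan\delta$. The distance from $q$ to $p$ is $\eta<\delta$. So $q\notin L$, and
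\[
\sin^2\!\rho\le\sin^2\!\eta\le\frac{s^2}{s^2+2c^2}=\frac{1-c^2}{1+c^2}.
\]
Now (\ref{eq:cos}) gives $1+c^2\le(1+c)(1-s/\sqrt2)$, that is, $(1+c)s/\sqrt2\le c(1-c)$. This is false, because $s>1-c$ and $(1+c)/\sqrt2>c$. The same argument for the pair $v,v'$ shows that $L\cap u^\perp=\{\pm v,\pm z\}$.

\emph{Step 3.} Suppose that $w\in L$ and that $h=|\ip wz|$ lies in $(0,1)$. If $\ip wu\ne0$, then $w^\perp$ meets the circle $v^\perp$ at a point outside $\{\pm u,\pm z\}$. By (\ref{eq:four}) and Step 2 that point is $(\pm u\pm z)/\sqrt2$, so $|\ip wu|=h$. Likewise $|\ip wv|\in\{0,h\}$. Hence $3h^2\ge1$. At least one of these two inner products is nonzero, say the first. Then $\pi_v w\in\conv\{\pm u,\pm z\}$ gives $2h\le1$, a contradiction.
\end{proof}

\begin{lemma}[rigidity]\label{lem:rigid}
If $\FM$ is dominating, then $\am$ is an orthogonal sum of subspaces of dimension at most two whose union contains $L$.
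\end{lemma}
\begin{proof}
We use induction on $r$. By Lemma~\ref{lem:three} we may assume $r\ge4$. Fix $F\in\FM$. For each $w\in F$, Lemma~\ref{lem:restrict} and the induction hypothesis split $w^\perp$ into orthogonal subspaces of dimension at most two that cover $L\cap w^\perp$. Since they cover the basis $F\setminus\{w\}$, each of them is spanned by a subset of $F$.

Join $u,v\in F$ if some vector of $L$ lies in $\spn\{u,v\}$ and on neither axis. No $u$ is joined to two different vectors $v,v'$. Otherwise, choosing $w\in F\setminus\{u,v,v'\}$, all three vectors would lie in one summand of $w^\perp$. The joined pairs and the remaining single vectors therefore span the summands of an orthogonal decomposition $\am=\bigoplus_j U_j$. By construction, $L\cap w^\perp\subseteq\bigcup_jU_j$ for every $w\in F$.

Let $y\in L$, and choose $w\in F$ to minimize $t=|\ip yw|$. It suffices to show that $t=0$. Let $a_j$ be the length of the component of $\pi_wy$ in $U_j$. Since $\pi_wy\in\conv(L\cap w^\perp)$, we have $\sum_ja_j\le1$. The vector $\pi_wy$ has $r-1\ge3$ coordinates of absolute value at least $t$, so at least two of the $a_j$ are at least $t$. Therefore
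\[
1\ge\Big(\sum_ja_j\Big)^2\ge\sum_ja_j^2+2t^2=(1-t^2)+2t^2,
\]
and $t=0$.
\end{proof}

\subsection{Universal orthonormal bases}

We first extend the SVD inequality to all elementary bases.

\begin{lemma}\label{lem:elementary}
An elementary basis is universal.
\end{lemma}
\begin{proof}
In case (E1), given $x$, choose $g$ and $i$ to maximize $|\ip{gx}{b_i}|$. We may assume that $b_i$ lies in a coordinate section. By (P1) we may then assume that $gx$ lies in the same section. So $gx$ maximizes $\tau_1$ on the orbit and has at most two nonzero coordinates. By Lemma~\ref{lem:major} it is universal.

In case (E2), let $\am=\spn\{b_1,\ldots,b_r\}$. Let $\sigma(x)\in\RB^r$ list the absolute coordinates of a point of $Gx\cap\am$ in decreasing order. By (P1) this is well defined. By (P1) and the rearrangement inequality,
\begin{equation}\label{eq:vn}
\ip xy\le\ip{\sigma(x)}{\sigma(y)},\qquad\text{and hence}\qquad\|\sigma(x)-\sigma(y)\|\le\|x-y\|.
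\end{equation}
For $m\le r$, let $P_m(x)$ be the $m$th elementary symmetric function of $\sigma_1(x)^2,\ldots,\sigma_r(x)^2$. By (P1) it is a homogeneous polynomial of degree $2m$ on $V$.

For every $i$ we have $\sigma(tb_i)=(|t|,0,\ldots,0)$. By (\ref{eq:vn}), $\sigma_j(x+tb_i)\le\|x\|$ for $j\ge2$, so $P_m(x+tb_i)=O(t^2)$ as $t\to\infty$. Thus $P_m$ has degree at most two in each coordinate, and each of its monomials involves at least $m$ coordinates. Consequently, if $y$ has at most $k$ nonzero coordinates, then $\sigma_j(y)=0$ for all $j>k$.

Let $y$ be obtained from $x$ by keeping the $k$ coordinates of largest absolute value. By (\ref{eq:vn}) and the Cauchy--Schwarz inequality,
\[
\|y\|^2=\ip xy\le\Big(\sum_{j\le\min(k,r)}\sigma_j(x)^2\Big)^{1/2}\|y\| .
\]
Since $\|y\|^2=\tau_k(x)$, this shows that $\tau_k$ is largest at the points of $Gx\cap\am$.
\end{proof}

{\em Proof of Theorem~\ref{thm:structure}.}
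Sufficiency follows from Lemma~\ref{lem:elementary}, because the cost is a sum over the $V_j$ and the orbits are products. Suppose now that $\BM$ is universal.

\emph{Step 1: a dominating family.} By Lemma~\ref{lem:section}, almost every vector is conjugate to a universal point in a coordinate section. The set of such vectors is closed, because $G$ is compact. So it is all of $V$.

Fix a section $\am$. Let $\FM$ consist of the orthonormal bases $F$ of $\am$ such that $gF\subseteq\BM$ for some $g\in G$. By (P1) this family is finite and $W$-invariant. For $x\in\am$ and $F\in\FM$, the coordinates of $x$ in $F$, padded with zeros, are the coordinates of a point of $Gx$. Conversely, let $y\in Gx$ lie in a coordinate section. By (P1), some $g\in G$ carries $\am$ to that section and $x$ to $y$, so $y$ arises from some $F\in\FM$. Taking $y$ universal shows that $\FM$ is dominating.

Let $L$ be its vector set. A universal point conjugate to $b_i$ has $\tau_1=1$, so it is a signed basis vector. Hence every $b_i$ is conjugate to a vector of $L$.

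\emph{Step 2: the splitting.} Join two vectors of $L$ when they are not orthogonal. By Lemma~\ref{lem:rigid}, the connected components span mutually orthogonal lines and planes with sum $\am$. The group $W$ permutes these subspaces.

A reflection fixes a nonzero vector in each of the planes, so a reflection in $W$ preserves each of them. Its root therefore lies in one of the planes or is orthogonal to all of them. In the second case the reflection is a signed permutation of the unit vectors $u_i$ that span the lines, and its root is proportional to some $u_i$ or $u_i\pm u_k$.

Group the lines into the classes connected by roots of the form $u_i\pm u_k$. Let the $\am_j$ be the planes and the spans of these classes. Then (P3) applies and gives $V=\bigoplus_jV_j$ with product orbits. Each $b_i$ is conjugate to a vector of some $\am_j$, so it lies in $V_j$. Hence $\BM_j=\BM\cap V_j$ is a basis of $V_j$.

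\emph{Step 3: the summands.} If $F\in\FM$ and $gF\subseteq\BM$, then $g(F\cap\am_j)$ spans a coordinate section of $V_j$. Together with Step 1, this proves (E1) when $\dim\am_j\le2$.

Otherwise $L\cap\am_j=\{\pm u_1,\ldots,\pm u_r\}$ with $r\ge3$. After changing signs along a spanning tree of the class, the Weyl group $W_j$ of $V_j$ contains all permutations of $u_1,\ldots,u_r$. Suppose that the transpositions are its only reflections. By (P3), $e=u_1+\cdots+u_r$ is then fixed by $G$, so it lies in every section of $V_j$. Each vector of $\BM_j$ is conjugate to some $\pm u_i$ and so is not orthogonal to $e$. A coordinate section of $V_j$ must then be all of $V_j$. But then the connected group $G$ acts trivially on $V_j$, although $W_j$ is nontrivial.

So $W_j$ also contains a reflection with root $u_i$ or $u_i+u_k$, and it equals $\mathsf B_r$ or $\mathsf D_r$. Both groups are transitive on the vectors $\pm u_i$. This gives (E2).
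\endproof

\section{Constructions and Obstructions}\label{sec:examples}

In this section we prove Theorem~\ref{thm:list}.

\subsection{The list of candidates}

Let $G$ be irreducible with a universal orthonormal basis. By Theorem~\ref{thm:structure} it is polar, and in rank $r\ge3$ its Weyl group is $\mathsf B_r$ or $\mathsf D_r$, where $\mathsf D_3=\mathsf A_3$. We apply (P2) and the classification of irreducible symmetric spaces and their restricted roots \cite[Ch.~X]{Helgason}. The isotropy actions with these Weyl groups are:
\begin{itemize}
\item BDI, AIII and CII (row 1);
\item the adjoint action of $SO(n)$, and DIII (row 2);
\item AII of rank three (row 3), EVII (row 4) and CI (row 5);
\item the adjoint action of $Sp(n)$ (row 6).
\end{itemize}
The other two actions of type $\mathsf A_3$ are AI of rank three and the adjoint action of $SU(4)$. They already occur in rows 1 and 2, since $\mathfrak{su}(4)\cong\mathfrak{so}(6)$. This proves part (i).

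By the same classification, an irreducible action of rank two has root system $\mathsf A_2$ or $\mathsf G_2$, or is a rank-two member of the families in rows 1 and 2, or is EIII, the action of $U(1)\cdot Spin(10)$ on $\CB^{16}$.

\subsection{Matrix and exceptional examples}

For part (ii) we exhibit an elementary basis in each case and apply Lemma~\ref{lem:elementary}. In rank one every orthonormal basis is elementary.

\emph{Types $\mathsf A_2$ and $\mathsf G_2$.} Take the orthogonal root space decomposition $\mathfrak p=\am\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha$, and regard the roots as vectors of $\am$. A unit vector $y\in\mathfrak p_\alpha$ is conjugate to $\alpha/\|\alpha\|$. Indeed, $\alpha$ and $y$ generate a copy of $\mathfrak{sl}_2(\RB)$, in which $[\alpha,y]$ generates the rotations of their plane. Choose an orthonormal basis of $\am$ that contains a root direction from each $W$-orbit of roots. This is possible because $\mathsf A_2$ has one such orbit, and $\mathsf G_2$ has a long root orthogonal to a short root. Adding orthonormal bases of the $\mathfrak p_\alpha$ gives (E1).

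\emph{Rows 1 and 2, in rank at least two.} Let $q$ range over $\{1\}$, $\{1,\ii\}$ or $\{1,\ii,\jj,\kk\}$, according to the field. In row 1 take the matrices $qE_{jk}$, with the section spanned by the $E_{jj}$. In row 2 take $q(E_{jk}-E_{kj})/\sqrt2$ for $j<k$, with the section spanned by those with $q=1$ and $(j,k)=(2l-1,2l)$. In each case all the basis matrices are conjugate, and the Weyl group acts as $\mathsf B_r$ or $\mathsf D_r$.

\emph{Row 3.} The traceless real diagonal matrices form a section, with orthonormal basis
\[
\tfrac12\operatorname{diag}(1,1,-1,-1),\quad\tfrac12\operatorname{diag}(1,-1,1,-1),\quad\tfrac12\operatorname{diag}(1,-1,-1,1).
\]
The permutations of the diagonal act on this basis as $\mathsf D_3$. For each of the three partitions $\{a<b\}\cup\{c<d\}$ of $\{1,2,3,4\}$ with $a=1$, and each $q\in\{1,\ii,\jj,\kk\}$, add the two matrices
\begin{equation}\label{eq:herm}
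\tfrac12\big[(qE_{ab}+\bar qE_{ba})\pm(qE_{cd}+\bar qE_{dc})\big].
\end{equation}
This gives $3+24=27=\dim V$ orthonormal matrices. Each is traceless with square $I/4$, so they are all conjugate.

\emph{Row 4 and EIII.} These come from Hermitian symmetric spaces. Choose a unit weight vector $e_\lambda$ for each of the $27$, respectively $16$, weights, and take the basis $\{e_\lambda,\ii e_\lambda\}$. The weights form a single orbit of the Weyl group of $E_6$, respectively $Spin(10)$, and $G$ contains the unit scalars. So all the basis vectors are conjugate. By the theorems of Harish-Chandra and Moore \cite[Ch.~VIII]{Helgason}, \cite{Moore}, the vectors $e_\lambda$ of a maximal strongly orthogonal set of noncompact positive roots span a section, and the Weyl group acts on them as $\mathsf B_3$, respectively $\mathsf B_2$. This completes part (ii).

\begin{corollary}[eigendecomposition]
The action $X\mapsto UXU^\top$ of $SO(n)$ on real symmetric matrices has a universal orthonormal basis if and only if $n\le4$.
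\end{corollary}
\begin{proof}
For $n\ge5$ the Weyl group has the irreducible factor $\mathsf A_{n-1}$, which Theorem~\ref{thm:structure} excludes. For $n\le4$ take $I/\sqrt n$ together with a universal basis of the traceless matrices. These have rank at most two when $n\le3$. For $n=4$ use the construction (\ref{eq:herm}) with $q=1$.
\end{proof}

The eigendecomposition in \cite[\S4.2.1]{ZZF} counts each off-diagonal entry twice. The corollary shows that some redundancy is unavoidable from $n=5$ on.

\subsection{Bases from Kerdock codes}

In row 5 the matrices $E_{jj}$ span a section with Weyl group $\mathsf B_n$. Their conjugates are the matrices $vv^\top$ with $v\in\CB^n$ a unit vector, and $\dim V=n(n+1)$. In row 6 the same holds for the matrices $\ii E_{jj}$, whose conjugates are the matrices $v\ii v^*$ with $v\in\HB^n$ a unit vector, and $\dim V=n(2n+1)$. Write $v^*w=q_0+q_1\ii$ in the first case and $v^*w=q_0+q_1\ii+q_2\jj+q_3\kk$ in the second. Then
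\begin{equation}\label{eq:inner}
\ip{vv^\top}{ww^\top}=q_0^2-q_1^2,\qquad
\ip{v\ii v^*}{w\ii w^*}=q_0^2+q_1^2-q_2^2-q_3^2 .
\end{equation}
These inner products vanish when all the $q_l$ have the same absolute value.

We use the real Kerdock bases of \cite{CCKS}. Let $d=4^{k+1}$, and index the coordinates of $\RB^d$ by $t\in\mathbb F_2^{2k+2}$. There are $d/2$ quadratic forms $Q$ on $\mathbb F_2^{2k+2}$ whose pairwise differences are nondegenerate. Each gives an orthonormal basis
\[
\big\{d^{-1/2}\big((-1)^{Q(t)+\ell(t)}\big)_t:\ \ell\text{ linear}\big\}.
\]
With the standard basis these are $d/2+1$ bases, and two vectors from different bases have inner product $\pm d^{-1/2}$. Translations of $t$ and multiplications by $(-1)^{\ell(t)}$ permute each basis up to sign. Among the products of these maps are
\[
J_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes I_{d/2},\qquad
J_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes I_{d/4}.
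\]
They are orthogonal, they anticommute, and $J_1^2=J_2^2=-I$.

{\em Proof of Theorem~\ref{thm:list}\,(iii).}
For row 5, use $J_1$ to identify $\RB^d$ with $\CB^n$, where $n=d/2$. Up to signs, each of the $n+1$ bases consists of $n$ pairs $\{v,\ii v\}$. Pick one vector from each pair. Two different chosen vectors satisfy $v^*w=0$ if they come from the same basis, and $|q_0|=|q_1|=d^{-1/2}$ otherwise. By (\ref{eq:inner}), the $n(n+1)$ matrices $vv^\top$ form an orthonormal basis of $V$. Those from a single basis are the images of the $E_{jj}$ under one unitary matrix. Hence (E2) holds.

For row 6, identify $\RB^d$ with $\HB^n$, where $n=d/4$, so that $J_1$ and $J_2$ are right multiplication by $\ii$ and $\jj$. Up to signs, each of the $2n+1$ bases consists of $n$ quadruples $\{v,v\ii,v\jj,v\kk\}$. Pick one vector from each. For two different chosen vectors, the four numbers $|q_l|$ are all $0$ or all $d^{-1/2}$. The $n(2n+1)$ matrices $v\ii v^*$ then satisfy (E2) in the same way.
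\endproof

\subsection{An arithmetic obstruction}
\mbox{}

{\em Proof of Theorem~\ref{thm:list}\,(iv).}
A universal basis $\BM$ in row 5 satisfies (E2). For $n\ge3$ the reflections of $\mathsf B_n$ form two conjugacy classes of different sizes, $n$ and $n(n-1)$. The roots of the smaller class span the coordinate axes, so the Weyl group determines these axes. After applying an element of $U(n)$, we may thus assume that
\[
\BM=\{E_{11},\ldots,E_{nn}\}\cup\{vv^\top:v\in\Omega\},
\]
where $\Omega$ is a set of $n^2$ unit vectors.

Parseval's identity for $e^{\ii\theta}X$, for all $\theta$, gives $\sum_{b\in\BM}\tr(X^*b)^2=0$ and $\sum_{b\in\BM}|\tr(X^*b)|^2=2\|X\|^2$ for every $X\in V$. Polarizing yields
\begin{equation}\label{eq:moments}
\sum_{b\in\BM}b_{jk}b_{lm}=0,\qquad
\sum_{b\in\BM}b_{jk}\overline{b_{lm}}=\delta_{jl}\delta_{km}+\delta_{jm}\delta_{kl}.
\end{equation}
By the second identity, $\sum_{v\in\Omega}|v_j|^2|v_k|^2=1$ for all $j,k$, including $j=k$. Hence $\sum_{v\in\Omega}(|v_j|^2-|v_k|^2)^2=0$, so $|v_j|^2=1/n$ for all $v\in\Omega$. Orthogonality to $E_{jj}$ gives $\re v_j^2=0$. Therefore
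\begin{equation}\label{eq:roots}
v_j\in n^{-1/2}e^{\ii\pi/4}\{\pm1,\pm\ii\}\qquad(v\in\Omega).
\end{equation}

Let $0\le a,b\le3$ and $1\le a+b\le4$. The monomial $v_1^{4-a-b}v_2^av_3^b$ involves at least two indices, so the $E_{jj}$ contribute nothing to the corresponding sum in the first identity of (\ref{eq:moments}). Since $v_1^4=-1/n^2$ on $\Omega$, we get
\[
\sum_{v\in\Omega}(v_2/v_1)^a(v_3/v_1)^b=0 .
\]
Complex conjugation replaces $(a,b)$ by $(4-a,4-b)$, so the same holds when $a+b\ge5$. Thus every nontrivial character of $\{\pm1,\pm\ii\}^2$ sums to zero over the pairs $(v_2/v_1,v_3/v_1)$. These pairs take their $16$ possible values equally often. Hence $16\mid n^2$, and $4\mid n$.

Now fix $w\in\Omega$ and put $p_v=|w^*v|^2$. The second identity of (\ref{eq:moments}) gives $\sum_{b\in\BM}bb^*=(n+1)I$. We also have $\sum_{b\in\BM}|\tr(X^*b)|^2=2$ for $X=ww^\top$. Removing the terms of $ww^\top$ and of the $E_{jj}$, we obtain the following sums over $v\in\Omega\setminus\{w\}$:
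\[
\sum p_v=n-1,\qquad\sum p_v^2=1-\frac1n,\qquad\text{so}\qquad\sum(1-np_v)^2=n-1 .
\]
There are $n^2-1$ terms, so some $v$ has $|1-np_v|\le(n+1)^{-1/2}$. By (\ref{eq:roots}), $n\,w^*v$ is a Gaussian integer. By (\ref{eq:inner}) its real and imaginary parts have the same absolute value $m$. Thus $n^2p_v=2m^2$, and $|n-2m^2|\le n/\sqrt{n+1}<\sqrt n$.
\endproof

The second condition fails for $n=4$ and $n=12$. So in the range $3\le n\le15$, row 5 has a universal orthonormal basis only for $n=8$.

\section{Universal Points for Tensor Data}\label{sec:tensor}

A tensor with a pseudo-diagonal unfolding is universal under orthogonal transformations of its modes \cite[\S5.3]{ZZF}. No weaker sufficient condition can cover a set of tensors of positive measure.

\begin{corollary}
Let $k\ge3$ and $2\le n_1\le\cdots\le n_k$. For almost every real $n_1\times\cdots\times n_k$ tensor, no point of its orbit under $O(n_1)\otimes\cdots\otimes O(n_k)$ minimizes all entrywise costs.
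\end{corollary}
\begin{proof}
Sign changes do not affect the costs, so we may use the groups $SO(n_i)$. By Lemma~\ref{lem:section} it suffices to show that there is no coordinate section. Two multi-indices of such a section cannot differ in exactly one position, since an element of $\gm$ would map one of the two basis tensors to the other. The section would thus have dimension at most $P=n_1\cdots n_{k-1}$.

On the other hand, every orbit has codimension greater than $P$. Note that $\sum_{i<k}n_i\le P$ and $n_{k-1}<P$. If $n_k<P$, the codimension is at least
\[
Pn_k-\sum_i\binom{n_i}2\ge Pn_k-\frac{n_k-1}2\sum_in_i>P .
\]
If $n_k\ge P$, the orbits of $SO(n_k)$ have dimension at most $Pn_k-\binom{P+1}2$. The codimension is then at least $P+\binom P2-\sum_{i<k}\binom{n_i}2>P$. By (P1), no coordinate section exists.
\end{proof}

\section{Related work}\label{sec:related}

Polar groups were classified by Dadok \cite{Dadok}, and several properties of the SVD are known to characterize them. Gichev \cite{Gichev} does this through Minkowski sums of convex hulls of orbits. Bik and Draisma \cite{BD} identify them as the setting of a transfer principle for distance minimization. Larotonda and Tam \cite{LT} relate them to Eaton triples, which like the normal decomposition systems of Lewis \cite{Lewis} axiomatize von Neumann's trace inequality. Kobert and Scheiderer \cite{KS} describe the convex hulls of the classical polar orbits by Ky Fan norms, and Edelman and Jeong \cite{EJ} derive many matrix factorizations from symmetric spaces. Theorem~\ref{thm:polar} belongs to this line of work. Those characterizations do not refer to a basis, and they admit every Weyl group. We know of no earlier form of Lemma~\ref{lem:rigid} or of Theorems~\ref{thm:structure} and~\ref{thm:list}.

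The link between majorization and simultaneous optimality for concave costs is also the basis of principal component filter banks. Akkarakaran and Vaidyanathan \cite{AV} show that these need not exist in restricted classes of filter banks. The normal forms in Table~\ref{tab:list}, including singular values on $\CB^{27}$, are classical in the theory of Jordan triple systems \cite{Loos}.

The Kerdock bases and their complex versions are from Calderbank, Cameron, Kantor and Seidel \cite{CCKS}, and the quaternionic versions are from Kantor \cite{Kantor}. Our addition is to turn them, through (\ref{eq:inner}), into universal bases.

Vannieuwenhoven et al.\ \cite{VNVM} proved that generic tensors have no Schmidt--Eckart--Young decomposition. The support condition in Section~\ref{sec:tensor} is a special case of their weak two-orthogonality, and the bound $P$ on the number of terms appears in Ribot et al.\ \cite{RHST}.

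\section{Conclusion}\label{sec:conclusion}

We have characterized when GOO over a compact connected real orthogonal group has a solution that does not depend on the cost. With redundant coordinates this can be arranged exactly for the polar groups. With an orthonormal basis, each irreducible factor must have rank at most two or the orbits of a group in Table~\ref{tab:list}, and every row of that table does occur.

Theorem~\ref{thm:list} does not settle all sizes $n$ in rows 5 and 6. There the question is reduced to finding unit vectors that include a unitary basis and make the inner products (\ref{eq:inner}) vanish. We have also not classified disconnected or noncompact groups, or costs that depend on the moduli of complex coordinates.

\end{document}
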